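# Learning Treatment Rules for Multiple-Domain Latent Outcomes from Order K + log n Randomly Cross-Loading Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the outcome of a trial is a latent state with $K$ domains, treatment rules must be learned from a score computed on $J$ questionnaire items. All $n$ patients answer the same items, so the bias of that score does not average out. If each binary item measures one continuous domain, the regret can remain as large as $e^{-CJ/K}$ for every $n$. We show that cross-loadings remove the division by $K$. Suppose that items with known parameters are sampled independently from a bank with sub-Gaussian loadings and nondegenerate information, that the latent state lies in a fixed ball, and that $J\ge CK$. For every outcome function with a bounded holomorphic extension to a larger ball, we construct a surrogate whose bias given the questionnaire is at most $e^{-cJ}$, uniformly in the latent state and with high probability. Its mean squared error, averaged over the item draw, is $O(1/J)$. For binary latent states it can be made exactly unbiased with high probability. If the latent outcome distributions do not depend on the item draw, order $K+\log n$ items therefore give root-$n$ regret, with no model for those distributions. This order is necessary for some banks once $n\ge CK$, whereas single-domain items need order $K\log n$. The proof uses a determinant identity to control a bias expansion up to an order proportional to $J$. The construction is explicit but does not run in polynomial time.

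**Key words:** Individualized treatment rules; Latent outcomes; Item response theory; Incidental parameters; Higher-order influence functions

## 1 INTRODUCTION

Treatments for mental disorders aim to change states that cannot be observed directly. Chen, Zeng and Wang (2021) proposed to define the value of an individualized treatment rule (ITR) through these states. They linked $K$ binary domains to $J$ symptom items by a restricted Boltzmann machine (RBM). They then inverted the matrix of conditional response probabilities to obtain a surrogate with the same conditional mean as the latent outcome. The appeal of this approach is that the latent distribution after treatment needs no model. Marginal likelihood methods, in contrast, specify a family for it (see, e.g., Jewsbury, 2026). A recent factor-model approach to multiple-domain outcomes is given by Lu et al. (2026).

The inversion leaves open how long a questionnaire must be. Full column rank of an exponentially large matrix does not bound the variance of the surrogate. For continuous domains, which Chen et al. suggest as an extension, an unbiased surrogate need not exist. As in the problem of Neyman and Scott (1948), every patient brings new parameters, and root-$n$ learning requires a bias of order $n^{-1/2}$. This must hold *conditionally on the items*, because the patients share one questionnaire.

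For fixed $K$, Lord (1983), Warm (1989) and Firth (1993) remove the leading bias term. Dhaene and Weidner (2023) and Bonhomme et al. (2024) develop corrections of higher order. For a scalar fixed effect, Davezies et al. (2021) obtain bounds on average effects that can shrink exponentially with the number of responses.

For growing $K$, scoring one patient is a high-dimensional logistic regression. The jackknife gives root-$J$ inference when $K^{3/2}$ is small relative to $J$ (Lin et al., 2024). Iterated bias reduction has been studied for smooth functionals in several high-dimensional models (Koltchinskii, 2022). When $K$ is proportional to $J$, Sur and Candès (2019) and Zhao et al. (2022) correct the leading bias under Gaussian designs. These methods aim at a bias below the standard error for one patient, while a trial needs a bias below the standard error for $n$ patients. To our knowledge, no earlier method gives a conditional bias smaller than every power of $J$, with bounded variance, when $K$ is proportional to $J$.

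In this paper we obtain an exponentially small bias in that regime. We assume calibrated items drawn from a sub-Gaussian bank with nondegenerate information, bounded latent states, an analytic outcome function and $J\ge CK$. The bias is then $e^{-cJ}$, and the variance averaged over the item draw is $O(1/J)$. For a population that does not depend on the draw, order $K+\log n$ items suffice for root-$n$ regret. A questionnaire with simple structure and comparable Fisher information needs order $K\log n$.

Specifically, we expand the root of an estimating equation and replace each term by a $U$-statistic, following the idea of higher-order influence functions (Robins et al., 2008). The equation is a recentered form of the one behind the exponential loss (Friedman et al., 2000) and interaction screening (Vuffray et al., 2016). The term of order $k$ is a sum over labeled forests. Bounding the forests separately loses a factor of about $k!$ in the variance and stops the expansion near order $J/K$. Our main step collects the forests into one determinant, which allows the expansion to run to order $cJ$.

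Section 2 gives the model and the construction, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 METHOD

### 2.1 Latent outcomes measured by sampled items

Let the latent state $z$ lie in the Euclidean unit ball $\mathcal Z\subset\mathbb R^K$. Given $z$, the responses are independent, with

$$
P_z(Y_j=y)=\frac{\exp(\alpha_{jy}+y\,w_j^Tz)}{\sum_{p=0}^{l}\exp(\alpha_{jp}+p\,w_j^Tz)},\qquad y=0,\dots,l. \tag{1}
$$

This is the RBM conditional distribution in equation (4) of Chen et al. (2021), with the states divided by $\sqrt K$ and the loadings multiplied by $\sqrt K$. Their binary states thus form the set $\mathcal Z_0=\{0,K^{-1/2}\}^K\subset\mathcal Z$. We write $\mu_j(z)$ and $\sigma_j^2(z)$ for the mean and variance under (1).

The questionnaire $Q=\{(\alpha_j,w_j):j\le J\}$ is observed. Its items are independent draws from a distribution, called the bank, which need not be known. It is drawn once and given to every patient. The symbol $E_z$ averages over both items and responses, while $E_z(\cdot\mid Q)$ holds the items fixed.

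The outcome is $g(z)$. We take $g$ in the class $\mathcal G$ of functions that are holomorphic on $\{z\in\mathbb C^K:|z|<2\}$, bounded by one there, and real at real points. Up to a constant factor, $\mathcal G$ contains the domain average $K^{-1/2}\sum_i z_i$, all unit contrasts, and all quadratic forms with bounded operator norm. For a surrogate $\tilde g(Y)$, which may depend on $Q$, define the bias

$$
b(z,Q)=E_z\{\tilde g(Y)\mid Q\}-g(z).
$$

### 2.2 Learning treatment rules

Let $X$ contain the baseline features, including any baseline responses. Let $Z^{(a)}\in\mathcal Z$ and $Y^{(a)}$ be the potential state and responses under treatment $a\in\{-1,1\}$. Given $Q$, we observe $n$ independent copies of $(X,A,Y^{(A)})$. We assume the following.

**(C.1)** Given $Q$ and $Z^{(a)}$, the vector $Y^{(a)}$ follows (1) and is independent of the other variables.

**(C.2)** Given $Q$ and $X$, treatment is randomized with known probabilities $\pi(a,X)\ge\pi_0>0$.

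**(C.3)** The marginal distribution of each $Z^{(a)}$ does not depend on $Q$.

The value of a rule $f$ is $\mathcal V(f)=E\{g(Z^{(f(X))})\mid Q\}$. Given a class $\mathcal F$ of rules, let $\hat f$ maximize

$$
\widehat{\mathcal V}(f)=\frac1n\sum_{i=1}^n\frac{1\{A_i=f(X_i)\}}{\pi(A_i,X_i)}\,\tilde g(Y_i),
$$

where $Y_i$ is the response vector of patient $i$. We denote by $\widehat{\mathcal V}_0$ the same average with the unobserved $g(Z_i^{(A_i)})$ in place of $\tilde g(Y_i)$.

### 2.3 Details of the algorithm

The surrogate is computed separately for each patient. Split the items into three folds of size $m=\lfloor J/3\rfloor$. Let $\hat z$ maximize the likelihood of the first fold over $\mathcal Z$. On the second fold compute

$$
\widehat I=m^{-1}\sum_j\sigma_j^2(\hat z)\,w_jw_j^T .
$$

Put $\Gamma=\widehat I^{-1}$, or $\Gamma=0$ if $\widehat I$ is singular. For an item $j$ in the third fold and $d\in\mathbb C^K$, define

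$$
v_j=\{Y_j-\mu_j(\hat z)\}w_j,\qquad M_j(d)=\Gamma v_j\,e^{-v_j^Td},\qquad H_j(d)=d+M_j(d).
$$

At $d^*=z-\hat z$, the exponential factor tilts the law of $Y_j$ from $z$ back to $\hat z$, under which $v_j$ has mean zero. Hence

$$
E_z\{M_j(d^*)\mid Q,\ \text{responses in the first two folds}\}=0. \tag{2}
$$

So $d^*$ is a fixed point of the conditional mean of every $H_j$.

We estimate this fixed point by a series. For entire maps $A_1,\dots,A_r$ on $\mathbb C^K$, let $d(\varepsilon)$ be the solution near zero of $d=\sum_i\varepsilon_iA_i(d)$. Set $T_0=g(\hat z)$ and

$$
T_r(A_1,\dots,A_r)=\frac{\partial^r}{\partial\varepsilon_1\cdots\partial\varepsilon_r}\,g\{\hat z+d(\varepsilon)\}\Big|_{\varepsilon=0}.
$$

By the chain rule, $T_r$ is symmetric and $r$-linear, and it involves only finitely many derivatives of the $A_i$ at zero. With $(m)_r=m(m-1)\cdots(m-r+1)$, define

$$
F=\sum_{r=0}^{D}\frac1{(m)_r}\sum_{|S|=r}T_r(H_j:j\in S), \tag{3}
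$$

where $S$ ranges over subsets of the third fold. For linear $g$, the choice $D=1$ is one step of Fisher scoring.

Finally, truncate $F$ to $[-\Lambda,\Lambda]$, and let $\tilde g$ be the average of the truncated values over the three cyclic orders of the folds. We use $D=\lfloor c_0m\rfloor$ and $\Lambda=e^{\gamma J}$, with constants $c_0,\gamma>0$ fixed in Appendix B.

## 3 THEORETICAL RESULTS

We impose two conditions on the bank.

**(A1)** $E\exp\{(u^Tw_1)^2/L^2\}\le2$ for every unit vector $u$.

**(A2)** $I(z):=E\{\sigma_1^2(z)w_1w_1^T\}\succeq\kappa I_K$ for all $z\in\mathcal Z$, where $\kappa>0$.

The coordinates of $w_1$ may be dependent. Under (A1), condition (A2) holds if the intercepts are bounded and $Ew_1w_1^T$ is bounded below. Indeed, by the Cauchy–Schwarz inequality, the event $|w_1^Tz|>t$ carries at most half of $E(u^Tw_1)^2$ for a large constant $t$, and $\sigma_1^2(z)$ is bounded below off that event. Gaussian loadings and random sign loadings are examples. Single-domain loadings $\sqrt K e_i$ do not satisfy (A1) with $L$ independent of $K$.

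Below, $C$ and $c$ are positive constants that depend only on $(l,L,\kappa)$ and may change between occurrences.

**Theorem 1.** *Assume (A1), (A2) and $J\ge CK$. For every $g\in\mathcal G$ the following hold.*

*(a) The surrogate of Section 2.3 satisfies*
$$
E\sup_{z\in\mathcal Z}|b(z,Q)|\le e^{-cJ}.
$$

*(b) For each $z\in\mathcal Z$,*
$$
E_z\{\tilde g(Y)-g(z)\}^2\le\frac{\nabla g(z)^TI(z)^{-1}\nabla g(z)+C(K/J)^{1/4}}{J}\le\frac CJ .
$$

*(c) There is a modified surrogate $\tilde g_0$ that satisfies (b) on $\mathcal Z_0$ and, with probability at least $1-e^{-cJ}$ over $Q$, satisfies $E_z\{\tilde g_0(Y)\mid Q\}=g(z)$ at all $2^K$ states $z\in\mathcal Z_0$.*

The leading term in (b) is the Cramér–Rao value for $J$ sampled items. Part (c) gives the exact identity that Chen et al. (2021) require, together with a variance bound free of $2^K$.

**Theorem 2.** *Assume (C.1)–(C.3) and the conditions of Theorem 1. Let $\mathcal F$ be a pointwise measurable class of rules with VC dimension $\nu\ge1$. Then*

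$$
E\sup_{f\in\mathcal F}|\widehat{\mathcal V}(f)-\widehat{\mathcal V}_0(f)|\le C\sqrt{\frac{\nu}{\pi_0nJ}}+e^{-cJ},
$$

$$
E\Big\{\sup_{f\in\mathcal F}\mathcal V(f)-\mathcal V(\hat f)\Big\}\le C\sqrt{\frac{\nu}{\pi_0n}}+2e^{-cJ}.
$$

*The expectations include the draw of $Q$. In particular, $J\ge C(K+\log n)$ gives regret at most $C\sqrt{\nu/(\pi_0n)}$.*

For the lower bounds, consider an equally randomized trial without covariates, using binary items with zero intercepts. Let $\mathcal R_n$ be the minimax expected regret. The infimum is over all procedures, and the supremum is over pairs of latent distributions on $\mathcal Z$ that do not depend on $Q$.

**Theorem 3.** *The following bounds hold for every $n$, with absolute constants.*

*(a) Let the loadings be independent random signs and let $g(z)=z_1/2$. Then $\mathcal R_n\ge e^{-CJ}$. If $J\le K/2$, then also $\mathcal R_n\ge c/\sqrt K$.*

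*(b) Let each domain $i$ be measured by $J/K$ items with loading $\sqrt K e_i$, and let $g$ be half the domain average. Then $\mathcal R_n\ge e^{-CJ/K}$, even if the states are restricted to $[0,K^{-1/2}]^K$.*

The bank in (a) satisfies (A1) and (A2). For that bank, once $n$ exceeds a sufficiently large multiple of $K$, order $K+\log n$ items are both necessary and sufficient for root-$n$ regret.

The questionnaire in (b) has average information at least $0.19\,I_K$ on the stated cube, yet it needs order $K\log n$ items. Thus Fisher information does not determine how large a trial a questionnaire can support.

## 4 DISCUSSION

Under the conditions of Theorem 2, the number of domains and the logarithm of the trial size enter the required questionnaire length as a sum. Under simple structure they enter at least as a product. Informally, each further order of bias correction needs a new item for every domain under simple structure, but only one new item in total under cross-loading.

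The results have four main limits.

1. The item parameters are treated as known, so calibration error is not covered.
2. The bias bound is uniform in $z$, but the variance bound averages over the item draw. This is why Theorem 2 needs (C.3). We use only the conditional part of the RBM, and we do not claim the regret bound for a population chosen in light of the loadings.
3. The constants are not optimized, and we make no numerical claim for any existing instrument.
4. Direct evaluation of (3) takes time exponential in $J$ or longer.

A variance bound uniform in $z$ for a fixed questionnaire, and a polynomial-time construction with the same bias, remain open.

## A Appendix: A determinant bound for the expansion

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Transposes involve no conjugation, and $[t^{\mathbf n}]$ extracts a power series coefficient.

We use the Lagrange–Good formula (Good, 1960; Gessel, 1987). If $t(\varepsilon)$ solves $t_j=\varepsilon_j\phi_j(t)$ for $j\le k$, with $\phi_j(0)\ne0$, then every power series $p$ satisfies

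$$
[\varepsilon_1\cdots\varepsilon_k]\,p\{t(\varepsilon)\}=[t_1\cdots t_k]\ p(t)\prod_j\phi_j(t)\,\det\big(\delta_{ij}-t_i\partial_i\log\phi_j(t)\big). \tag{A.1}
$$

The proof below borrows three further classical devices:

- Hadamard's inequality, used as in Fredholm's theory;
- decoupling by a random split of the indices (Vershynin, 2018, Section 6.1);
- complex randomization, as in Stefanski (1989).

**Lemma 1.** *Let $v_1,\dots,v_k$ be independent vectors in $\mathbb R^K$ with $\|u^Tv_j\|_{\psi_2}\le L_1$ for all unit $u$. Let $\Psi$ and $\varphi$ be nonrandom holomorphic maps from $\{x\in\mathbb C^K:|x|<\rho_1\}$ to $\mathbb C^K$ and $\mathbb C$, with $|\Psi|,\|\Psi'\|,|\nabla\varphi|\le L_1$. Define $t(\varepsilon)$ and $B$ by*

$$
t_j=\varepsilon_j\exp\Big\{-v_j^T\Psi\Big(\sum_it_iv_i\Big)\Big\},\qquad B=[\varepsilon_1\cdots\varepsilon_k]\,\varphi\Big(\sum_it_i(\varepsilon)v_i\Big).
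$$

*Then, for all $k,K\ge1$ and a constant $C$ depending only on $(L_1,\rho_1)$,*

$$
E|B|^2\le C^k\{k(K+k)\}^{k-1}.
$$

*Proof.* Let $V$ be the matrix with columns $v_j$. Put $h_j(t)=v_j^T\Psi(Vt)$ and $p(t)=\varphi(Vt)-\varphi(0)$.

**Removing repeated indices.** The coefficient $B$ can be computed modulo $\varepsilon_1^2,\dots,\varepsilon_k^2$. Since $\varepsilon_j$ divides $t_j(\varepsilon)$, both $t_j^2$ and $\varepsilon_jt_j$ vanish modulo these squares. We may therefore delete from $p$ and from each $h_j$ all monomials divisible by some $t_i^2$. We may also delete from $h_j$ all monomials divisible by $t_j$. Call the resulting polynomials $p^*$ and $h_j^*$. By (A.1),

$$
B=[t_1\cdots t_k]\ p^*(t)\,e^{-\sum_jh_j^*(t)}\det\{I_k+N(t)\},\qquad N_{ij}=t_i\partial_ih_j^* .
$$

Hadamard's inequality gives $|\det(I_k+N)|\le\prod_j(1+|N_{\cdot j}|)$. For any $r>0$, Cauchy's formula then yields

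$$
|B|\le r^{-k}\int|p^*(t)|\,e^{S(t)}\,d\lambda(t),\qquad S=\sum_j\big(|h_j^*|+|N_{\cdot j}|\big), \tag{A.2}
$$

where $\lambda$ is the uniform probability measure on the torus $|t_1|=\dots=|t_k|=r$. Fix $R>0$, take $r=\rho_1/(8R\sqrt k)$, and write $1_R=1\{\|V\|\le R\}$.

**Decoupling.** Let $\zeta_1,\dots,\zeta_k$ be independent auxiliary variables. Each is zero with probability $1/2$. Otherwise it equals $4e^{\mathrm i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Then $E\zeta_i=1$ and $E\zeta_i^q=0$ for all $q\ge2$.

Put $x=\sum_i\zeta_it_iv_i$. When $\|V\|\le R$, the whole polydisc of radius $4r$ is mapped by $V$ into $\{|x|\le\rho_1/2\}$. We may therefore average the power series term by term, which gives

$$
h_j^*(t)=E_\zeta\big[2\cdot1\{\zeta_j=0\}\,v_j^T\Psi(x)\big],\qquad
N_{ij}(t)=E_\zeta\big[2\cdot1\{\zeta_j=0\}\,v_j^Tu_i\big],
$$

where $u_i=\Psi'(x)\zeta_it_iv_i$. By convexity,

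$$
S(t)\le E_\zeta\ 2\sum_{j:\zeta_j=0}\Big\{|v_j^T\Psi(x)|+\Big(\sum_i|v_j^Tu_i|^2\Big)^{1/2}\Big\}. \tag{A.3}
$$

Apply Jensen's inequality to move $E_\zeta$ outside $e^{8S(t)}$, and fix $\zeta$. Bound $1_R$ by the indicator that the submatrix $(v_i:\zeta_i\ne0)$ has norm at most $R$, and condition on that submatrix. Then $x$ and the $u_i$ are fixed, and

$$
\sum_i|u_i|^2\le16L_1^2r^2kR^2\le C.
$$

The summands in (A.3) are now independent. Each has bounded $\psi_2$ norm, because $\|\sum_i|v_j^Tu_i|^2\|_{\psi_1}\le C\sum_i|u_i|^2$. Hence

$$
E\big[1_Re^{8S(t)}\big]\le C^k. \tag{A.4}
$$

Next, group the monomials of $p^*$ by their largest index. When $\|V\|\le R$, this gives

$$
p^*(t)=\sum_it_i\,E_\zeta\Big[v_i^T\nabla\varphi\Big(\sum_{j<i}\zeta_jt_jv_j\Big)\Big].
$$

In term $i$, bound $1_R$ by the corresponding indicator for $(v_j:j<i)$ and condition on those vectors. This shows that $\|1_Rp^*(t)\|_{L^8}\le Ckr$. By (A.2), (A.4) and the inequalities of Minkowski and Hölder,

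$$
\|1_RB\|_{L^4}\le C^kr^{1-k}\le C^k(R\sqrt k)^{k-1}. \tag{A.5}
$$

**Removing the norm restriction.** For fixed unit vectors $u,u'$, the variable $u^TVu'$ has mean $O(\sqrt k)$ and sub-Gaussian fluctuations of constant size. A union bound over nets of the two spheres gives

$$
P\{\|V\|>C(\sqrt{K+k}+s)\}\le e^{-s^2}.
$$

Take $R_s=2^sC_*\sqrt{K+k}$, with $C_*$ so large that $P(\|V\|>R_{s-1})\le e^{-4^sk}$ for integers $s\ge1$. Split the expectation according to $R_{s-1}<\|V\|\le R_s$. The Cauchy–Schwarz inequality and (A.5) give

$$
E|B|^2\le C^k\{k(K+k)\}^{k-1}\Big\{1+\sum_{s\ge1}\big(4^se^{-4^s/2}\big)^k\Big\}.
$$

The last factor is bounded. ∎

## B Appendix: Proof of Theorem 1

Fix $z\in\mathcal Z$ and one ordering of the folds. The constant in $J\ge CK$ is chosen last. It also makes $J$ as large as needed.

### Step 1: The pilot

The log likelihood of one item changes by at most $l|w_j^T(x-x')|$ between $x$ and $x'$. By (A1), its centered average over a fold has increments with $\psi_2$ norm at most $C|x-x'|/\sqrt m$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) therefore bounds its oscillation over $\mathcal Z$ by $C\sqrt{(K+t)/m}$, with probability at least $1-2e^{-t}$. By (A2), the expected log likelihood at $x\in\mathcal Z$ lies at least $\kappa|x-z|^2/2$ below its value at $z$.

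Given $\hat z$, Bernstein's inequality and a net of the sphere bound $\|\widehat I-I(\hat z)\|$ by $C\sqrt{(K+t)/m}$ with the same probability, for $t\le m$. Thus, for $0\le t\le m$,

$$
\eta:=|d^*|+\|\widehat I-I(\hat z)\|\le C\Big(\frac{K+t}m\Big)^{1/4}
$$

with probability at least $1-4e^{-t}$. For the small constant $\eta_0$ chosen in Step 2, the event $\mathcal E=\{\eta\le\eta_0\}$ satisfies

$$
P(\mathcal E^c)\le e^{-cm},\qquad E(\eta^2;\mathcal E)\le C\sqrt{K/m}. \tag{B.1}
$$

In Steps 2–4 we condition on the items and responses of the first two folds, and we assume $\mathcal E$. The remaining $v_j$ are independent, identically distributed and sub-Gaussian, since $|Y_j-\mu_j(\hat z)|\le l$.

### Step 2: The population fixed point

Let $\bar H=EH_j$ and $M_j^\circ=M_j-EM_j$, so that $H_j=\bar H+M_j^\circ$. By (A1) the map $\bar H$ is entire, and by (2) it fixes $d^*$. For $\eta_0\le\kappa/2$ we have $\|\Gamma\|\le2/\kappa$ and

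$$
\bar H'(d)=\Gamma\big\{\widehat I-E(v_jv_j^Te^{-v_j^Td})\big\}.
$$

The expectation of a bounded function of $Y_j$ is Lipschitz in $w_j^Tz$. With (A1), this gives

$$
\|Ev_jv_j^T-I(\hat z)\|+\|I(\hat z)-I(z)\|\le C|d^*|. \tag{B.2}
$$

Condition (A1) also gives $\|Ev_jv_j^T(e^{-v_j^Td}-1)\|\le C|d|$ for complex $|d|\le1$. Hence $\|\bar H'(d)\|\le C(\eta+|d|)$. Choose a small constant $\rho\le1/2$, and then $\eta_0\le\rho/100$, so that

$$
\|\bar H'(d)\|\le1/20,\qquad|\bar H(d)|\le\rho/8\qquad\text{for }|d|\le\rho.
$$

For complex $|\tau|<3$ and $|x|<\rho/2$, the map $d\mapsto\tau\bar H(d)+x$ is a contraction of this ball. Its fixed point $\Phi_\tau(x)$ is holomorphic in $(\tau,x)$, with $|\Phi_\tau|\le\rho$ and $\|\Phi_\tau'\|\le2$. Moreover $\Phi_1(0)=d^*$.

For entire maps $A_1,\dots,A_k$ and small $\varepsilon$, let $d(\tau,\varepsilon)$ be the fixed point of $\tau\bar H+\sum_i\varepsilon_iA_i$ in the same ball. Define

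$$
B_k(\tau;A_1,\dots,A_k)=[\varepsilon_1\cdots\varepsilon_k]\,g\{\hat z+d(\tau,\varepsilon)\}.
$$

This is holomorphic for $|\tau|<3$. By the definition of $T_r$, its Taylor series is

$$
B_k(\tau;A_1,\dots,A_k)=\sum_{q\ge0}\frac{\tau^q}{q!}\,T_{k+q}(A_1,\dots,A_k,\bar H^{[q]}), \tag{B.3}
$$

where $\bar H^{[q]}$ stands for $q$ copies of $\bar H$.

When $A_j=M_j$, the fixed point is $\Phi_\tau(\Gamma\sum_jt_jv_j)$ with $t_j=\varepsilon_je^{-v_j^Td}$. Lemma 1 therefore applies with $\Psi(x)=\Phi_\tau(\Gamma x)$, $\varphi=g(\hat z+\Psi)$ and $\rho_1=\kappa\rho/4$. The bound on $\nabla\varphi$ follows from Cauchy's estimate for $g$. For $|\tau|\le2$ and $k\ge1$ we obtain

$$
\|B_k(\tau;M_1,\dots,M_k)\|_{L^2}^2\le\beta_k^2:=C^k\{k(K+k)\}^{k-1}.
$$

By Cauchy's formula on $|\tau|=2$, the $q$th coefficient in (B.3) has $L^2$ norm at most $2^{-q}\beta_k$. By multilinearity, replacing each $M_j$ by $M_j^\circ$ centers the kernel in each argument. This is an orthogonal projection, so both bounds remain valid for the centered maps.

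### Step 3: The expansion

Substitute $H_j=\bar H+M_j^\circ$ in (3), and write $M_S^\circ=(M_j^\circ:j\in S)$. Since $\binom{m-k}q/(m)_{k+q}=1/\{(m)_k\,q!\}$,

$$
F=\sum_{k=0}^D\frac1{(m)_k}\sum_{|S|=k}\ \sum_{q=0}^{D-k}\frac{T_{k+q}(M_S^\circ,\bar H^{[q]})}{q!}.
$$

Complete each inner sum using (B.3). As $B_0(1)=g(z)$, this gives

$$
F=g(z)+\sum_{k=1}^DU_k-R,\qquad U_k=\frac1{(m)_k}\sum_{|S|=k}B_k(1;M_S^\circ), \tag{B.4}
$$

where $R$ collects the terms with $q>D-k$.

Centered kernels with different index sets are orthogonal. For $k\le m/2$ it follows that

$$
EU_k^2\le\theta_k^2:=\frac{\beta_k^2}{k!\,(m)_k}\le\frac{C_1}m\Big\{\frac{C_1(K+k)}m\Big\}^{k-1}
$$

for some constant $C_1\ge1$. Take $c_0=1/(32C_1)$ and require $K\le c_0m$. Then $\theta_k\le4^{-k}$ for $1\le k\le D$.

The part of $R$ with index $k\ge1$ has $L^2$ norm at most $2^{k-D}\theta_k$. The part with $k=0$ is at most $2^{-D}$, because $|B_0(\tau)|\le1$. Consequently

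$$
\|R\|_{L^2}\le2^{1-D},\qquad\Big\|\sum_{k=2}^DU_k\Big\|_{L^2}^2\le\frac{CK}{m^2}. \tag{B.5}
$$

### Step 4: Conditional centering and the leading term

Given $Q$, the responses are independent. By multilinearity,

$$
E\{B_k(1;M_S^\circ)\mid Q\}=B_k\big(1;\,E(M_j^\circ\mid Q):j\in S\big).
$$

By (2), every map $E(M_j^\circ\mid Q)$ vanishes at $d^*$. Adding small multiples of these maps to $\bar H$ therefore leaves its fixed point at $d^*$, and all derivatives in $\varepsilon$ vanish. Thus

$$
E(U_k\mid Q)=0\qquad\text{for every }k\ge1. \tag{B.6}
$$

Only $R$ contributes to the conditional bias of $F$.

For the leading term, implicit differentiation gives

$$
B_1(1;M_j^\circ)=\nabla g(z)^T\big\{E(v_jv_j^Te^{-v_j^Td^*})\big\}^{-1}v_je^{-v_j^Td^*}.
$$

Put $s_j=\nabla g(z)^TI(z)^{-1}w_j\{Y_j-\mu_j(z)\}$. The matrix in braces is within $C\eta$ of $I(z)$, by Step 2. The scalar multiplying $w_j$ in $v_je^{-v_j^Td^*}$ differs from $Y_j-\mu_j(z)$ by at most $C|w_j^Td^*|e^{l|w_j^Td^*|}$. So $B_1(1;M_j^\circ)-s_j$ is centered and has $L^2$ norm at most $C\eta$. With $\bar s$ the average of the $s_j$ over the third fold, (B.4) and (B.5) give

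$$
\|F-g(z)-\bar s\|_{L^2}\le\frac{C\eta}{\sqrt m}+\frac{C\sqrt K}m+2^{1-D}. \tag{B.7}
$$

### Step 5: Truncation and part (b)

We now remove the conditioning. Choose $0<\gamma\le1/2$ so that $P(\mathcal E^c)$ and $2^{1-D}$ are both at most $e^{-3\gamma J}$. Let $F^\Lambda$ be $F$ truncated at $\Lambda=e^{\gamma J}$.

By (B.7), $E(F^2;\mathcal E)\le C$, so $E(|F-F^\Lambda|;\mathcal E)\le C/\Lambda$. The event $\mathcal E^c$ contributes at most $2\Lambda P(\mathcal E^c)$ to the expected absolute bias. Combining these facts with (B.4)–(B.6), and averaging over the three orderings, we find

$$
E|b(z,Q)|\le Ce^{-\gamma J}\qquad\text{for every }z\in\mathcal Z. \tag{B.8}
$$

Truncation is 1-Lipschitz. It changes $g(z)+\bar s$, which has a bounded fourth moment, by at most $C/\Lambda$ in $L^2$. The event $\mathcal E^c$ contributes at most $C\Lambda P(\mathcal E^c)^{1/2}\le Ce^{-\gamma J/2}$ in $L^2$. Hence (B.1) and (B.7) imply

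$$
\Big\|\tilde g-g(z)-\frac1{3m}\sum_{j=1}^{3m}s_j\Big\|_{L^2}\le\frac{C(K/J)^{1/4}}{\sqrt J}.
$$

The $s_j$ are independent and centered, with variance $\nabla g(z)^TI(z)^{-1}\nabla g(z)\le1/\kappa$. This proves (b).

### Step 6: Uniformity and part (a)

Let $W$ be the loading matrix. The norm bound in Appendix A shows that $\|W\|\le C\sqrt J$ except with probability $e^{-J}$. The exceptional event contributes at most $2\Lambda e^{-J}$ to $E\sup_z|b(z,Q)|$, so we work on its complement.

For a constant $\delta<1/4$, cover $\mathcal Z$ by at most $(3/\delta)^K$ cells $\mathcal Z\cap\{|z-z_0|\le\delta\}$ with $z_0\in\mathcal Z$. For one cell define

$$
\chi(z)=E_{z_0}\Big[\{\tilde g(Y)-g(z)\}\exp\Big\{\sum_jY_jw_j^T(z-z_0)\Big\}\,\Big|\,Q\Big].
$$

This function is holomorphic for complex $|z-z_0|\le4\delta$. On that ball the exponent has modulus at most $C_2\delta J$, so $|\chi|\le2\Lambda e^{C_2\delta J}$. At real points of the cell, $\chi(z)$ equals $b(z,Q)$ times a ratio of normalizing constants, and that ratio lies between $e^{-C_2\delta J}$ and $e^{C_2\delta J}$. By Cauchy's estimate on complex lines through $z_0$, the Taylor polynomial of $\chi$ of degree $J$ has error at most $2\Lambda e^{C_2\delta J}4^{-J}$ on the cell.

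The polynomials of degree at most $J$ form a space of dimension $N_0=\binom{J+K}K$. Choose nonrandom points $x_1,\dots,x_{N_0}$ in the cell that maximize the absolute interpolation determinant for this space. By Cramer's rule, their Lagrange polynomials are bounded by one on the cell. Applying interpolation to the Taylor polynomial gives

$$
\sup_{\text{cell}}|b(z,Q)|\le e^{2C_2\delta J}\Big\{\sum_{i=1}^{N_0}|b(x_i,Q)|+2(N_0+1)\Lambda4^{-J}\Big\}.
$$

Now take expectations, use (B.8), and sum over the cells. The result is at most

$$
C(3/\delta)^KN_0\,e^{(2C_2\delta-\gamma)J}.
$$

Choose $\delta$ with $2C_2\delta\le\gamma/4$. Since $N_0\le\{e(1+J/K)\}^K$, we have $(3/\delta)^KN_0\le e^{\gamma J/4}$ once $J/K$ exceeds a constant. This proves (a).

### Step 7: Exact unbiasedness and part (c)

For $s\in\mathcal Z_0$, define

$$
e_s(z)=\prod_{i:s_i\ne0}(\sqrt K z_i)\prod_{i:s_i=0}(1-\sqrt K z_i).
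$$

On $\mathcal Z_0$ this is the indicator of $s$. By the arithmetic–geometric mean inequality, $|e_s(z)|\le(1+|z|)^K$, so $3^{-K}e_s\in\mathcal G$. Let $\tilde e_s$ be $3^K$ times its surrogate.

Let $c_1$ be the exponent in (a). By Markov's inequality, $\tilde g$ and all the $\tilde e_s$ have bias at most $e^{-c_1J/2}$ throughout $\mathcal Z_0$, except with probability $(1+6^K)e^{-c_1J/2}$ over $Q$.

On this event, and for $J/K$ large, the matrix $P_{zs}=E_z(\tilde e_s\mid Q)$ is within $1/2$ of the identity in the maximum row-sum norm. Put $\mathbf b=(b(z,Q))_{z\in\mathcal Z_0}$ and

$$
\tilde g_0=\tilde g-\sum_s(P^{-1}\mathbf b)_s\,\tilde e_s .
$$

Off the event, put $\tilde g_0=\tilde g$.

On the event, $\tilde g_0$ is exactly unbiased on $\mathcal Z_0$. Each coefficient of the correction is at most $2e^{-c_1J/2}$ in absolute value, and (b) gives $\|\tilde e_s\|_{L^2}\le C3^K$. The correction therefore has $L^2$ norm at most $C6^Ke^{-c_1J/2}\le e^{-cJ}$. This proves (c). ∎

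## C Appendix: Proofs of Theorems 2 and 3

### Proof of Theorem 2

Condition on $Q$. For a square-integrable variable $G$, the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives

$$
E\Big[\sup_{f\in\mathcal F}\big|(P_n-P)\big(G\,1\{A=f(X)\}\big)\big|\,\Big|\,Q\Big]\le C\sqrt{\nu\,E(G^2\mid Q)/n}.
$$

First take $G=\{\tilde g(Y^{(A)})-g(Z^{(A)})\}/\pi(A,X)$. By (C.1) and (C.2), the mean of $G\,1\{A=f(X)\}$ is at most $\sup_z|b(z,Q)|$ in absolute value. By (C.3), we may integrate Theorem 1(b) over the law of each $Z^{(a)}$, so

$$
EG^2\le\pi_0^{-1}\sum_aE\{\tilde g(Y^{(a)})-g(Z^{(a)})\}^2\le\frac C{\pi_0J}.
$$

Jensen's inequality and Theorem 1(a) now give the first bound.

Next take $G=g(Z^{(A)})/\pi(A,X)$. This gives $E\sup_f|\widehat{\mathcal V}_0(f)-\mathcal V(f)|\le C\sqrt{\nu/(\pi_0n)}$. The regret of $\hat f$ is at most $2\sup_f|\widehat{\mathcal V}(f)-\mathcal V(f)|$, and the second bound follows. ∎

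### Proof of Theorem 3

We use the standard moment-matching argument for binomial mixtures (see, e.g., Tian et al., 2017). Given $T\ge1$, put $k=T+1$ and $p_i=0.6+i/(10k)$ for $i=0,\dots,k$. Define two distributions with weights $2^{1-k}\binom ki$, one on the even indices and one on the odd indices.

A $k$th difference annihilates polynomials of lower degree, so these distributions have the same first $T$ moments of $p$. The variable $u=\operatorname{logit}p$ lies in $[0,1]$. By the mean value theorem for finite differences, its two means differ by at least

$$
2^{1-k}(10k)^{-k}(k-1)!\,(0.4^{-k}-0.6^{-k})\ge e^{-CT}. \tag{C.4}
$$

For the first bound in (a), take $T=J$ and $z=ue_1$. Given $Q$, either $Y_j$ or $1-Y_j$ is Bernoulli$(p)$, so the two distributions give the same response law. Assign them to the two treatments in either order. The data cannot distinguish the two orders, and the better treatment differs between them. The minimax regret is therefore at least a constant multiple of (C.4).

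For (b), take $T=J/K$ and draw the coordinates $u_i=\sqrt K z_i$ independently from one of the two distributions. The response laws again agree, and the mean domain averages differ by at least (C.4). The same argument applies.

For the second bound in (a), let $Z^{(-1)}=0$ and $Z^{(1)}=\vartheta$ for every patient. Give $\vartheta=\xi/|\xi|$ the prior induced by $\xi\sim N(0,I_K)$, independently of $Q$. Let $\Pi$ be the projection onto the kernel of $W$. Reflecting $\Pi\vartheta$ changes neither the prior nor the law of the data. Pairing each state with its reflection shows that the Bayes regret is at least

$$
\frac14E\big(|e_1^T\Pi\vartheta|-|e_1^T(I_K-\Pi)\vartheta|\big)_+
=\frac{E\big(|e_1^T\Pi\xi|-|e_1^T(I_K-\Pi)\xi|\big)_+}{4E|\xi|}.
$$

If $J\le K/2$, exchangeability of the coordinates gives $E|\Pi e_1|^2\ge1/2$. Hence $|\Pi e_1|^2\ge1/4$ with probability at least $1/3$. Given $Q$, the two normal variables in the numerator are independent, with variances $|\Pi e_1|^2$ and $1-|\Pi e_1|^2$. The numerator is therefore bounded below by a positive constant, while $E|\xi|\le\sqrt K$. ∎
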